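# Cooperative Curve Tracking by Two Memoryless Agents: Nearly Optimal Speed and Optimal Small-Noise Error Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a memoryless law with which two agents of speed at most $V$ track a level curve of an unknown planar field, using two comparisons of their current readings. The field has a Lipschitz gradient, and its level curves may move with normal speed up to $u<V$. The agents start close together, in any orientation, in a band of levels where the gradient is bounded away from zero. Their spacing adapts to the field. We prove that they reach a small neighborhood of the curve in finite time and can travel along it at any mean speed below $\sqrt{V^2-u^2}$, a limit that no strategy can improve. With other gains, the reaching time is arbitrarily close to the worst-case optimum.

For sufficiently small measurement errors bounded by $\delta$, the tracking error is $O(\delta)$. In a static field it can be held to the optimal value $\delta$ at one agent, or to $\delta+O(\delta^2)$ at the formation center. With averaged readings, the law attains the minimax rate for moving fields under weak white noise. For static fields with bounded gradient and small position-dependent noise, a sampled extension succeeds from any two distinct initial positions, whatever critical points lie outside the band.

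## I. Introduction

The edge of an oil spill or of a warm current can be modeled as a level curve of a scalar field. A few mobile sensors can monitor such a curve if they can find it and follow it from pointwise readings. In practice the readings are noisy and the curve moves.

One approach uses enough vehicles to estimate the gradient, as in the cooperative filters of Zhang and Leonard [2]. Gradient-free methods need fewer vehicles. Matveev *et al.* [3], [4] steer one Dubins vehicle by sliding mode control. They prove asymptotic convergence to a moving curve that is slower than the vehicle and has suitably bounded acceleration. Their theorem requires the exact reading and its exact time derivative. Dong and You [5] treat static, noise-free fields. For noncircular fields they bound the residual error under a restriction on the initial heading.

Cooperative gradient-free laws include the source seeking method of Wu, Couzin and Zhang [6], which splits each velocity along and across a baseline. Al-Abri and Zhang [7] obtain input-to-state stability results, by singular perturbation, for swarms that track level curves without sharing readings. Closest to our work, Chatterjee and Wu [1] give a memoryless law for two agents. Their main theorem asserts convergence of the formation center from a thin strip around the curve. It assumes a static field, positive curvature, exact readings, negligible spacing, an initial orientation in one quadrant, and conditions on the speed and gains. It gives no reaching time.

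In this paper we keep the agents and sensing model of [1] and design a new law. For agents released close together in a band without critical points, we prove finite-time tracking from every orientation. Curvature of either sign, finite spacing, small bounded noise and motion of the field are all allowed. No reading is differentiated, and the acceleration of the curve need not be bounded. The bounds on speed, reaching time and error are matched, in the senses stated in Section IV, by lower bounds that hold for any fixed number of agents with unlimited memory. We know of no earlier gradient-free law with these guarantees. For static fields with bounded gradient and small position-dependent noise, a sampled extension also removes the restriction on initial positions.

The main idea is to let the spacing shrink to nearly the smallest distance across which the two readings can differ by a preset amount. A baseline of that length produces this difference only if it is almost parallel to the gradient. The price is that the spacing is not constant, as it is in [1]. Also, our agents are fully actuated, unlike the vehicle in [3], [4], and they share readings, unlike those in [7].

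Section II states the problem and Section III gives the law. Section IV contains the analysis. Section V applies it to the test fields of [1], and Section VI concludes.

## II. Problem Formulation

Let $z(t,\mathbf r)$ be a $C^2$ field on $[0,\infty)\times\mathbb R^2$, and let $z_d$ be the desired level. Two agents move by $\dot{\mathbf r}_i=\mathbf v_i$ with $\|\mathbf v_i\|\le V$.

**Assumption II.1.** There are constants $H,\varrho>0$ and $u\in[0,V)$, and an open interval $I\ni z_d$, such that:

1. $\|\nabla^2z\|\le H$ and $\|\partial_t\nabla z\|\le HV$ everywhere.
2. $\|\nabla z\|\ge\varrho$ and $|\partial_tz|\le u\|\nabla z\|$ on the *band* $\{z\in I\}$.

Thus $u$ bounds the normal speed of the level curves, and we take $u=0$ for a static field. The lower bound on the gradient is confined to a band because every closed level curve encloses a critical point. Where $\nabla z\ne0$, let $\mathbf N=\nabla z/\|\nabla z\|$, and let the unit tangent $\mathbf T$ be its rotation by $+\pi/2$.

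The agents share their readings
$$y_i=z(t,\mathbf r_i)+w_i,\qquad |w_i|\le\delta .$$
The errors are otherwise arbitrary. Gaussian noise is treated in Theorem IV.6. The agents also know
$$d=\|\mathbf r_2-\mathbf r_1\|,\qquad \mathbf q=(\mathbf r_2-\mathbf r_1)/d,$$
and the rotation $\mathbf n$ of $\mathbf q$ by $+\pi/2$. A law is *memoryless* if it depends only on the current values of $y_1$, $y_2$ and $\mathbf r_2-\mathbf r_1$.

Fix $\lambda\in[0,1]$ and define the reference point, its interpolated reading and its error by
$$\mathbf r=(1-\lambda)\mathbf r_1+\lambda\mathbf r_2,\qquad y=(1-\lambda)y_1+\lambda y_2,\qquad e=z(t,\mathbf r)-z_d .$$
For $\lambda=\frac12$ the reference point is the formation center $\mathbf r_c$. For $\lambda=0$ it is agent 1.

**Problem 1.** Without estimating $\nabla z$, design $\mathbf v_1,\mathbf v_2$ so that $|e|$ becomes small as quickly as possible and stays small, while $\mathbf r$ advances in the direction $\mathbf T$.

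## III. Control Law Design

We first explain why a new law is needed. With $y_c=(y_1+y_2)/2$, the law of [1] sets $\mathbf v_i\cdot\mathbf n=C+ay_i$ in a strip $|y_c-z_d|<\varepsilon_0$. Take exact readings of the field $\|\mathbf r\|^2$, and let $C>a(z_d+\varepsilon_0)$. In the strip, $\dot{\mathbf n}=-2a(\mathbf r_c\cdot\mathbf q)\mathbf q$ and $y_c\ge\|\mathbf r_c\|^2$, so
$$\frac{\mathrm d}{\mathrm dt}(\mathbf r_c\cdot\mathbf n)=C+ay_c-2a(\mathbf r_c\cdot\mathbf q)^2\ge C-a(z_d+\varepsilon_0)>0 .$$
Since $\mathbf r_c$ is bounded in the strip, no trajectory stays there, whatever the velocities along $\mathbf q$. Yet the speed and gain conditions of [1] hold when the gain along $\mathbf q$ is large. Those conditions therefore do not suffice for convergence.

Choose an accuracy $\epsilon\in(0,\frac14]$ and put
$$\mu=\epsilon^2/32,\qquad U=V/2,\qquad c=\epsilon\mu U .$$
Choose gains $\alpha,\beta$ and a threshold $\Delta>0$ such that
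$$\sqrt{\alpha^2+\beta^2}\le(1-\epsilon)V,\qquad v_N:=\alpha-3\epsilon V-u>0,\qquad v_T:=\beta-2\epsilon V>0, \tag{1}$$
$$\frac{3\delta}{\mu}\le\Delta\le\frac{\epsilon\mu\varrho^2}{13H}. \tag{2}$$
With $\lambda_1=-\lambda$ and $\lambda_2=1-\lambda$, the law is
$$\mathbf v_i=\begin{cases}\lambda_iU(\mathbf n+\mu\mathbf q), & y_2-y_1<\Delta\quad\text{(turn)},\\[2pt] -\alpha\,\mathrm{sgn}(y-z_d)\,\mathbf q+\beta\mathbf n-\lambda_ic\,\mathbf q, & y_2-y_1\ge\Delta\quad\text{(move)}.\end{cases} \tag{3}$$
Both modes respect the speed limit.

In the turn mode the reference point rests while the pair spirals outward around it. In the move mode the pair translates and contracts slowly. Its velocity then has the form of a guiding vector field [8], with $\mathbf q$ in place of the unknown normal. Adjusting a length according to the outcome of a comparison is also familiar from direct search [9].

Since (3) is discontinuous, we must specify its solutions. A *$\delta$-solution* is an absolutely continuous motion whose velocity $(\dot{\mathbf r}_1,\dot{\mathbf r}_2)$ is, at almost every time, a convex combination of values that (3) can take with errors $|w_i|\le\delta$. Ties may be resolved either way. This differential inclusion is bounded and upper semicontinuous with compact convex values, so solutions exist and continue as long as $d$ stays away from zero [10].

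The definition covers sliding motions. It also covers sampled implementations, if the change in a reading since the last sample is counted in $\delta$.

## IV. Stability and Convergence Analysis

Assumption II.1 and conditions (1), (2) are in force throughout. Relations involving derivatives hold almost everywhere.

Write $\mathbf G=\nabla z(t,\mathbf r)$ and $g=\|\mathbf G\|$. Let $\theta$ and $\phi$ be the polar angles of $\mathbf q$ and $\mathbf G$, and let $\gamma=\theta-\phi$. Let $m\in[0,1]$ be the weight of the move mode. Every $\delta$-solution satisfies
$$\dot{\mathbf r}=m(-s\alpha\mathbf q+\beta\mathbf n),\qquad \dot d=\mu U(1-m)-cm,\qquad \dot\theta=\frac{(1-m)U}{d}, \tag{4}$$
with $s\in[-1,1]$. Also $\|\dot{\mathbf G}\|\le2HV$. Define
$$K=\exp(15\mu),\qquad d_*=\sqrt{\frac{\epsilon\mu\Delta}{12H}},\qquad B=\frac{3\Delta}{\mu},\qquad \delta_\lambda=\delta+\lambda(1-\lambda)\frac{H\Delta^2}{\varrho^2}.$$
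Since $\mu\le1/512$, we have $K<1.03$. Hence (2) gives
$$K\Delta/\varrho<d_*,\qquad \delta_\lambda\le\mu\Delta . \tag{5}$$

By Taylor's theorem, $|y_2-y_1-d\,\mathbf G\cdot\mathbf q|\le2\delta+Hd^2/2$. This is less than $\mu\Delta$ when $d\le d_*$, and in that case
$$m>0\ \Rightarrow\ d\,\mathbf G\cdot\mathbf q\ge(1-\mu)\Delta,\qquad m<1\ \Rightarrow\ d\,\mathbf G\cdot\mathbf q\le(1+\mu)\Delta . \tag{6}$$
The linear terms cancel in the expansion of $y$, so
$$|e|>\delta+\tfrac12\lambda(1-\lambda)Hd^2\ \text{ and }\ m>0\quad\Rightarrow\quad s=\mathrm{sgn}\,e . \tag{7}$$

We want to show that $gd$ cannot grow much beyond $\Delta$. It can increase during a turn, so we offset this with a factor depending on the angle. Let $h$ be the $2\pi$-periodic $C^1$ function with minimum $0$ and
$$h'(\gamma)=-1+\frac{2\pi}{\sqrt\mu}\max\Big\{0,\,1-\frac{|\gamma|}{\sqrt\mu}\Big\},\qquad|\gamma|\le\pi .$$
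It exists because the right side has integral zero. It satisfies $0\le h\le2\pi$ and $2\mu|h'|\le4\pi\sqrt\mu<1$. Set
$$\Psi=gd\,\exp\big(2\mu h(\gamma)\big),$$
with $\Psi=0$ where $g=0$. Then $\Psi$ is continuous, it is locally Lipschitz where positive, and
$$gd\le\Psi\le\exp(4\pi\mu)\,gd\le Kgd .$$

**Lemma IV.1.** *On any time interval where $0<d\le d_*$, inside or outside the band, the following hold.*

*(a) Where $\Psi>K\Delta$, we have $\dot\Psi\le-c\Psi/(2d)\le-cg/2$. In particular, $\Psi\le K\Delta$ persists once it holds.*

*(b) Where $\Psi\le K\Delta$ and $m>0$, we have $\|\mathbf q-\mathbf N\|\le\epsilon$ and*
$$\|\dot{\mathbf r}-m(-s\alpha\mathbf N+\beta\mathbf T)\|\le m\epsilon V. \tag{8}$$

*Proof.* (a) Since $15-4\pi>2$, we have $gd>(1+2\mu)\Delta$. Take $\gamma\in[-\pi,\pi]$. If $|\gamma|\le\sqrt\mu$, then
$$gd\cos\gamma>(1+2\mu)(1-\mu/2)\Delta>(1+\mu)\Delta,$$
so $m=1$ by (6). For all other angles $h'=-1$. In both cases $(1-m)h'=-(1-m)$, and (4) yields
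$$\frac{\dot\Psi}{\Psi}=-\frac{\mu U(1-m)+cm}{d}+\frac{\dot g}{g}-2\mu h'\dot\phi\le-\frac cd+\frac{|\dot g|+g|\dot\phi|}{g}.$$
Now $|\dot g|+g|\dot\phi|\le\sqrt2\,\|\dot{\mathbf G}\|\le3HV$. Using $g>\Delta/d$ and $d\le d_*$,
$$\frac{3HV}{g}\le\frac{3HVd_*^2}{\Delta\,d}=\frac{c}{2d}.$$
This proves (a).

(b) By (6), $\cos\gamma\ge(1-\mu)/K\ge1-16\mu$. Hence $\|\mathbf q-\mathbf N\|^2=2-2\cos\gamma\le32\mu=\epsilon^2$. The rotation from $(\mathbf N,\mathbf T)$ to $(\mathbf q,\mathbf n)$ therefore moves each vector by at most $\epsilon$ times its length, which gives (8). ∎

So the pair is aligned whenever it moves. The next lemma shows that it moves most of the time.

**Lemma IV.2.** *If $\mathbf r$ is in the band and $gd\le K\Delta$ on $[t_0,t_1]$, then*
$$\int_{t_0}^{t_1}m\,\mathrm dt\ge(1-\epsilon)(t_1-t_0)-\frac{B}{\varrho V},\qquad \int_{t_0}^{t_1}mg\,\mathrm dt\ge(1-2\epsilon)\int_{t_0}^{t_1}g\,\mathrm dt-\frac BV .$$

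*Proof.* The equation for $\dot d$ in (4) implies
$$m\ge1-\epsilon-\frac{\dot d}{\mu U}. \tag{9}$$
Integrating gives the first bound, because $d(t_1)\le K\Delta/\varrho$ and $K\Delta/(\mu U)\le B/V$.

By (2), $|\dot g|\,d\le2HVK\Delta/\varrho\le\epsilon\mu Ug$. Integration by parts then gives
$$\int_{t_0}^{t_1}g\dot d\,\mathrm dt\le K\Delta+\epsilon\mu U\int_{t_0}^{t_1}g\,\mathrm dt .$$
Multiplying (9) by $g$ and integrating gives the second bound. ∎

These two lemmas lead to the main result.

**Theorem IV.3.** *Let Assumption II.1, (1) and (2) hold. Suppose that $z_d$ and $z(0,\mathbf r(0))$ lie in $I$, farther than $2B$ from its ends, and that $0<d(0)\le\Delta/g(0)$. Then, for every initial orientation, every $\delta$-solution of (3) continues for all $t\ge0$, keeps $\mathbf r$ in the band, and satisfies $0<d\le K\Delta/\varrho$. Moreover:*

*(i) There is a time*
$$t_*\le\frac{|e(0)|+B}{\varrho\,v_N}\qquad\text{such that}\qquad |e(t)|\le\delta_\lambda+\frac{2uB}{V}\quad\text{for all }t\ge t_* .$$

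*(ii) The motion along the level curves never reverses, that is, $\dot{\mathbf r}\cdot\mathbf T\ge0$. For all $t_0\le t_1$,*
$$\int_{t_0}^{t_1}\dot{\mathbf r}\cdot\mathbf T\,\mathrm dt\ge v_T(t_1-t_0)-\frac B\varrho .$$

*Proof.* Let $[0,t^+)$ be the largest interval on which $0<d<d_*$ and $\mathbf r$ is in the band. It is nonempty by (5). Since $\Psi(0)\le K\Delta$, Lemma IV.1 gives $gd\le\Psi\le K\Delta$ on this interval. The bound on $d(0)$ is needed only to ensure $\Psi(0)\le K\Delta$.

Consider a subinterval $(t_0,t_1)$ on which $|e|>\delta_\lambda$. There (7) applies, because $d\le K\Delta/\varrho$ and $K^2<2$. From $\dot e=\partial_tz+g\,\mathbf N\cdot\dot{\mathbf r}$ and (8),
$$\frac{\mathrm d|e|}{\mathrm dt}\le g(u-\nu m)\qquad\text{for every }\nu\in[0,\alpha-\epsilon V].$$
By Lemma IV.2,
$$|e(t_1)|\le|e(t_0)|-\big((1-2\epsilon)\nu-u\big)\int_{t_0}^{t_1}g\,\mathrm dt+\frac{\nu B}{V}.$$
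Since $(1-2\epsilon)(\alpha-\epsilon V)\ge u+v_N$, the choice $\nu=\alpha-\epsilon V$ gives
$$|e(t_1)|\le|e(t_0)|-\varrho v_N(t_1-t_0)+B. \tag{10}$$
The choice $\nu=u/(1-2\epsilon)\le2u$ is also allowed, and gives
$$|e(t_1)|\le|e(t_0)|+2uB/V. \tag{11}$$

We next show that $t^+=\infty$. Each maximal interval with $|e|>\delta_\lambda$ starts at time $0$ or with $|e|=\delta_\lambda$, and $e$ keeps its sign on it. By (10), $z(t,\mathbf r)$ stays within $2B$ of the segment joining $z_d$ to $z(0,\mathbf r(0))$. So it stays in a compact subset of $I$.

The spacing satisfies $d\le K\Delta/\varrho<d_*$. By (6), it increases whenever $d<(1-\mu)\Delta/g$. Since $g\le g(0)+2HVt$, the spacing is bounded away from zero on bounded time intervals. Hence $t^+=\infty$.

Let $t_*$ be the first time at which $|e|\le\delta_\lambda$. Inequality (10) gives the bound on $t_*$, and (11) bounds every later excursion. This proves (i).

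Finally, (8) gives $\dot{\mathbf r}\cdot\mathbf T\ge m(\beta-\epsilon V)\ge0$. The first bound of Lemma IV.2 now yields (ii). ∎

In a static field with $\lambda=0$, the error bound is exactly $\delta$. With exact readings, agent 1 therefore reaches the curve in finite time and never leaves it. For fixed $\epsilon$ and $\Delta=3\delta/\mu$, the bound for $\lambda=\frac12$ is $\delta+O(\delta^2)$ in a static field and $O(\delta)$ in a moving one.

**Remark.** In a static field the motion is a true circulation, even with noise. Let $\Gamma=\{z=z_d\}$. For $t\ge t_*$, following a gradient line shows that $\mathbf r$ is within $\mu\Delta/\varrho$ of $\Gamma$. By Taylor's theorem, the open discs of radius $\varrho/H$ tangent to $\Gamma$ do not meet it. So the point $\mathbf p\in\Gamma$ nearest to $\mathbf r$ is unique, and its signed speed is $\dot{\mathbf r}\cdot\mathbf T(\mathbf p)$ times a factor in $[\frac12,2]$.

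Since $\|\mathbf T(\mathbf p)-\mathbf T(\mathbf r)\|\le2H\mu\Delta/\varrho^2\le\epsilon$, we have $\dot{\mathbf r}\cdot\mathbf T(\mathbf p)\ge mv_T$. Thus $\mathbf p$ advances monotonically, and it laps a closed component infinitely often.

We now compare these guarantees with what any strategy can achieve. The speed limit in (a) below already appears in [4].

**Proposition IV.4.** *In (a) and (b), consider any number of agents of speed at most $V$, any deterministic strategy with memory, and a fixed convex combination $\mathbf r$ of their positions. Let $x$ denote the first coordinate.*

*(a) In the field $z=z_d+\varrho(x+ut)$, we have $e(t)\ge e(0)-\varrho(V-u)t$. If $e$ stays bounded, then*
$$\limsup_{t\to\infty}\frac1t\int_0^t\dot{\mathbf r}\cdot\mathbf T\le\sqrt{V^2-u^2}.$$

*(b) For some static linear field and some errors bounded by $\delta$, $\limsup_{t\to\infty}|e|\ge\delta$.*

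*(c) Any single-agent memoryless law $\dot{\mathbf r}=\mathbf f(y)$ has, in some static linear field, a motion with constant nonzero error.*

*Proof.* (a) The first claim follows from $\dot x\ge-V$. If $e$ is bounded, the first component of the mean velocity tends to $-u$. The mean velocity has norm at most $V$, which bounds its second component.

(b) For a linear field $z^0$, the fields $z^0\pm\delta$ with errors $\mp\delta$ give the same readings and the same motion. Their tracking errors differ by $2\delta$.

(c) Start with a reading $y_0\ne z_d$, and take the gradient orthogonal to $\mathbf f(y_0)$. ∎

Given $0<b<\sqrt{V^2-u^2}$, the gains $\alpha=u+4\epsilon V$ and $\beta=b+2\epsilon V$ satisfy (1) for small $\epsilon$, and give $v_T=b$. So every speed below the limit in (a) is attained.

The gains $\alpha=(1-4\epsilon)V$ and $\beta=3\epsilon V$ instead give $v_N=V-u-7\epsilon V$. As $\epsilon$ and $B$ tend to zero, the bound on $t_*$ tends to the worst-case optimum $|e(0)|/(\varrho(V-u))$.

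If the agents share a clock and the readings are exact, the residual error can be removed, even for the formation center in a moving field.

**Corollary IV.5.** *Let $\delta=0$, and let the hypotheses of Theorem IV.3 hold with threshold $\Delta_0$. Use $\Delta(t)=\Delta_0\exp(-kt)$ in (3), where $0<k\le c\varrho/(3\Delta_0)$. Then $|e(t)|$ and $d(t)$ are $O(\exp(-kt))$, and (ii) holds with $B=3\Delta_0/\mu$.*

*Proof.* Let $d_*$, $B$ and $\delta_\lambda$ vary with $\Delta(t)$. The inequalities of Lemma IV.1 are pointwise in time and remain valid. In the band, where $\Psi>K\Delta$, they give $\dot\Psi\le-c\varrho/2\le K\dot\Delta$. So $\Psi\le K\Delta(t)$ persists. Lemma IV.2 and (10) hold with $B(t_1)$, and the continuation argument and the proof of (ii) are unchanged.

By (10), $|e|\le\delta_\lambda$ at some time. For any later $t$, let $t_0\le t$ be the last such time. Then
$$0\le|e(t)|\le2B(t_0)-\varrho v_N(t-t_0).$$
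Hence $t-t_0\le2B(0)/(\varrho v_N)$, and $|e(t)|\le2B(t_0)=O(\exp(-kt))$. ∎

The model of [1] includes Gaussian noise, but its analysis does not. We treat the white noise version
$$\mathrm dY_i=z(t,\mathbf r_i)\,\mathrm dt+\sigma\,\mathrm dW_i,$$
where the $W_i$ are independent standard Brownian motions. In fixed units, put
$$\psi=\big(\sigma^2\log(1/\sigma)\big)^{1/3}.$$
Divide time into blocks of length $\psi$, and let each sensor report its average over the last completed block. This averaging is the only memory used. The agents rest during the first block and then apply (3).

**Theorem IV.6.** *Consider fields satisfying Assumption II.1 and, everywhere, $\|\nabla z\|\le\varrho_2$ and $|\partial_tz|\le\varrho_2V$. Fix gains satisfying (1), an initial value $z(0,\mathbf r(0))\in I$, and times $T_1>T_0>|e(0)|/(\varrho v_N)$.*

*(a) Set $\delta=(4\varrho_2V+2)\psi$ and $\Delta=3\delta/\mu$, and let $0<d(0)\le\Delta/\varrho_2$. There is a constant $C_1$, uniform over these fields, such that for all small $\sigma$, with probability at least $1-\sigma$,*
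$$\sup_{[T_0,T_1]}|e|\le C_1\psi$$
*and (ii) holds on $[T_0,T_1]$.*

*(b) Let $u>0$ and fix a number $M$ of agents. There is $C_2>0$ with the following property. For every strategy whose closed loop has a unique causal solution, some field in this class gives $\sup_{[T_0,T_1]}|e|\ge C_2\psi$ with probability $1-o(1)$ as $\sigma\to0$, uniformly over strategies.*

*Proof.* (a) A report differs from the current value $z(t,\mathbf r_i)$ by at most $4\varrho_2V\psi+\sigma|\xi|/\sqrt\psi$, where $\xi$ is a standard normal variable. At most $2T_1/\psi$ such variables occur before $T_1$.

Each exceeds $2\sqrt{\log(1/\sigma)}$ in modulus with probability at most $2\sigma^2$. So all errors are at most $\delta$, except with probability at most $4T_1\sigma^2/\psi\le\sigma$. For small $\sigma$, condition (2) and the hypotheses of Theorem IV.3 hold at time $\psi$, and its reaching time is before $T_0$.

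(b) We use the standard many-bump construction of nonparametric estimation [11]. Fix a smooth function $\chi$ supported in $(0,1)$, with $|\chi'|\le1$ and $\chi(\frac12)>0$. Define $\ell$ and $\vartheta>0$ by
$$\vartheta^2=M\varrho^2u^2\ell^3\|\chi\|_2^2/\sigma^2=\log(1/\sigma).$$
Then $\ell$ is a constant multiple of $\psi$. Let $J=\lfloor(T_1-T_0)/\ell\rfloor$, draw independent uniform signs $s_j$, and put
$$z=z_d+\varrho\big(x-f(t)\big),\qquad f(t)=u\ell\sum_{j=0}^{J-1}s_j\,\chi\Big(\frac{t-T_0}{\ell}-j\Big).$$
These fields belong to the class.

The closed loop depends on the signs only through the processes $\sigma W_i(t)-\varrho\int_0^tf$. Integrating each bump against these processes gives independent sufficient statistics with laws $\mathcal N(s_j\vartheta,1)$. Any rule therefore identifies all the signs with probability at most $\Phi(\vartheta)^J$, where $\Phi$ is the normal distribution function. This tends to zero, because $J(1-\Phi(\vartheta))$ is of order $\sigma^{-1/6}(\log(1/\sigma))^{-5/6}$.

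If $\sup_{[T_0,T_1]}|e|<\varrho u\ell\chi(\frac12)$, the signs of $x$ at the midpoints of the bumps identify every $s_j$. So this event has probability at most $\Phi(\vartheta)^J$ on average, and hence for some choice of signs. ∎

It remains to remove the conditions on the initial positions. We do this for static fields with errors that depend on position, as in the measurement equation of [1]. The field may have saddles, plateaus and local extrema outside the band.

Let $P=(P_1,P_2):[0,\infty)\to\mathbb R^2$ be a fixed smooth unit-speed path, every tail of which is dense in the plane. Put $d_1=2\Delta/\varrho$ and $d_2=2\varrho_2d_1/\varrho$. The *extended law* has three cases:

- **Regroup.** If $d>d_1$ and $|y_2-z_d|\le\Delta$, set $\mathbf v_1=U\mathbf q$ and $\mathbf v_2=0$.
- **Explore.** If $d>d_2$ and $|y_2-z_d|>\Delta$, set $\mathbf v_2=U\big(P_1'(d)\mathbf q+P_2'(d)\mathbf n\big)$ and $\mathbf v_1=\mathbf v_2-U\mathbf q$.
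- **Otherwise**, use (3).

This law is still memoryless and respects the speed limit. Exploration is a blind search in which the spacing acts as an odometer, and we claim no efficiency for it. We use sample-and-hold switching, in the spirit of [12]: all comparisons are evaluated at multiples of a period $\tau$, and their outcomes are held in between.

**Theorem IV.7.** *Let a static field satisfy Assumption II.1, with $\|\nabla z\|\le\varrho_2$ everywhere and $\Gamma=\{z=z_d\}\neq\emptyset$. Let the gains satisfy (1). Suppose $w_i=w(\mathbf r_i)$ with $|w|\le\delta_0$, and put $\delta=\delta_0+\varrho_2V\tau$.*

*There is $\bar\Delta>0$, depending only on $\epsilon,H,\varrho,\varrho_2,I,z_d$, such that the following holds whenever $3\delta/\mu\le\Delta\le\bar\Delta$. From any $\mathbf r_1(0)\ne\mathbf r_2(0)$, the extended law avoids collisions. After a finite time it satisfies $|e|\le\delta_\lambda$, $d\le K\Delta/\varrho$ and (ii) forever. For fixed $\Delta$, this time is bounded independently of $\tau$ and $w$.*

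*Proof.* Put $E=3\Delta+\varrho_2d_1(1+2KV/c)$. The quantities $E,B,d_1,d_2$ are proportional to $\Delta$, whereas $d_*$ is proportional to $\sqrt\Delta$. Choose $\bar\Delta$ so that $\Delta\le\bar\Delta$ implies the upper bound in (2) and
$$d_2+\Delta/\varrho\le d_*,\qquad [z_d-E-2B,\ z_d+E+2B]\subset I.$$

Note that $\varrho_2V\tau\le\Delta$ and hence $V\tau\le\Delta/\varrho$. The spacing decreases only while regrouping, when $d>d_1-U\tau>0$, or while moving, when $\varrho_2d\ge\Delta-2\delta>0$. So there is no collision.

Call a sampling instant *captured* if $\Psi\le K\Delta$ and $|e|\le E$. From such an instant, the proof of Theorem IV.3 gives $d\le K\Delta/\varrho<d_1$. By induction over the sampling periods, only (3) is selected again, and the conclusions follow. It suffices to find a captured instant.

*Step 1: regrouping leads to capture.* Agent 2 rests, so its reading is constant. Regrouping therefore lasts until a sampling instant with $d\le d_1$. At that instant,
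$$|e|\le2\Delta+\varrho_2d_1,\qquad\Psi\le K\varrho_2d_1 .$$
Regrouping may recur later. Lemma IV.1(a) also holds in that mode, by the same computation, since $\dot\theta=0$, $\dot d\le-c$ and $\|\dot{\mathbf r}\|\le V$.

Thus, as long as $\mathbf r$ stays in the band, $\Psi\le K\varrho_2d_1$ and $d\le\Psi/\varrho<d_2$. In particular, exploration is not selected. While $\Psi>K\Delta$, we have
$$\dot\Psi\le-c\varrho/2,\qquad |\dot e|\le Vg\le-(2V/c)\dot\Psi .$$
So $|e|\le E-\Delta$ during this phase, the band is not left, and $\Psi\le K\Delta$ after a bounded time. The next sampling instant is captured.

*Step 2: exploration leads to regrouping.* During exploration $\mathbf q$ is constant and $\dot d=U$, so only regrouping can end it. Meanwhile agent 2 follows a congruent copy of a tail of $P$.

If exploration lasted until agent 2 came within $\Delta/(2\varrho_2)$ of $\Gamma$, the reading then held would satisfy $|y_2-z_d|\le\Delta/2+\delta\le\Delta$. This contradicts the selection of that mode. Since the tail is dense, regrouping begins in finite time.

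*Step 3: the law (3) cannot run forever without capture.* Suppose only (3) has been selected since time $0$. Then $d\le d_2+V\tau\le d_*$. By Lemma IV.1(a), $\Psi\le K\Delta$ from some bounded time on.

After that time, while $|e|>\Delta$, the hypothesis on $|e|$ in (7) holds. Also, (6) gives $g\ge\Delta/(2d_*)$ whenever $m>0$. The field is static, so (8) yields
$$\frac{\mathrm d|e|}{\mathrm dt}\le-m(\alpha-\epsilon V)\frac{\Delta}{2d_*}.$$
By (9), $\int_{t_0}^{t_1}m\,\mathrm dt\ge(1-\epsilon)(t_1-t_0)-d_*/(\mu U)$. So within a bounded time either another mode is selected, and Step 1 or 2 applies, or $|e|\le\Delta$ and the next sampling instant is captured.

*Uniformity.* The time bound in Step 3 does not involve $\tau$ or $w$. Exploration therefore starts, if at all, with bounded positions and bounded $d$. A sufficiently long finite piece of $P$ beyond this bound on $d$ is $\Delta/(2\varrho_2)$-dense in any prescribed disc. This bounds the duration of Step 2, and hence that of Step 1. ∎

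In particular, take $\delta_0=0$ and $\lambda=0$. In every locally uniform limit of these motions as $\tau\to0$, agent 1 lies exactly on $\Gamma$ after a finite time.

## V. Results on the Test Fields

We evaluate Theorem IV.3 on the two fields used in [1]. The figures below are proved bounds; no simulation was run. Take $\epsilon=0.1$, $\alpha=0.7V$ and $\beta=0.5V$. In a static field this gives $v_N=0.4V$ and $v_T=0.3V$.

For the elliptic field $z=(x_1-20)^2+8(x_2-20)^2$ we have $\|\nabla z\|^2\ge4z$. For the Matyas field $z=0.26(x_1^2+x_2^2)-0.48x_1x_2$ we have $\|\nabla z\|^2\ge0.08z$.

| | Ellipse, $z_d=500$ | Matyas, $z_d=2$ |
|---|---|---|
| $I$ | $(400,\infty)$ | $(1,\infty)$ |
| $H$ | $16$ | $1$ |
| $\varrho^2$ | $1600$ | $0.08$ |
| $\Delta$ | $2\times10^{-4}$ | $10^{-7}$ |
| Admissible initial levels | $z>404$ | $z>1.002$ |
| Bound on $t_*$ | $(\lvert e(0)\rvert+2)/(16V)$ | $9(\lvert e(0)\rvert+0.001)/V$ |
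| Certified noise level $\delta$ | $2\times10^{-8}$ | $10^{-11}$ |

The same parameters apply if either field is translated along any smooth path of speed at most $u<0.4V$, however large its acceleration. In that case $v_N=0.4V-u$.

The certified noise levels are very small. Condition (2) requires $\delta$ to be at most a small multiple of $\epsilon^5\varrho^2/H$, and we have not optimized the constants. Our statements about noise should therefore be read as small-noise results.

## VI. Conclusion

Two memoryless agents, released close together in a band without critical points, can track a moving level curve from every initial orientation using two comparisons of their readings. Depending on the gains, their speed along the curve or their reaching time comes arbitrarily close to the worst-case optimum. Their error has the optimal order under small bounded noise and, with averaged readings in moving fields, under weak white noise. In static fields with bounded gradient and small position-dependent noise, a sampled extension works from any two distinct initial positions. Open directions include larger noise margins, nonholonomic agents, and the same guarantees at a prescribed constant spacing.
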